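\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{mathrsfs}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{rmk}{Remark}
\newcommand{\argmin}{\mathop{\rm arg~min~}\limits}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Sparse optimal control for unknown undirected linear networks: the price of not knowing the graphon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graphon-based sparse control of a large network requires a limit of the network to be known in advance.
This paper determines what can be achieved when the edges are unknown and have to be learned during the single run in which the network is controlled.
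We consider a linear system with $n$ nodes, symmetric normalized coupling, independent Brownian disturbances, a fixed number $m$ of bounded inputs, and a fixed horizon.
The cost is the $L^0$ norm of the input plus a quadratic terminal error, and the input vectors, initial state, and target are bounded in mean square.
Two results are obtained:
(i) A feedback law that reads only $m+2$ weighted averages of the state has regret at most $\exp(-(1+o(1))\sqrt{\kappa\log n\log\log n})$, uniformly over the networks, with no convergence or controllability assumption.
For adjacency matrices divided by $n$, we have $\kappa=3/2$ if $m=1$ and $\kappa=3/4$ if $m\geq2$.
For arbitrary symmetric couplings of norm at most one, the constants are $1$ and $1/2$.
(ii) If the bound on the data is not too small, all four constants are minimax optimal, even among feedback laws that observe every node.
The gap between one and several inputs comes from a dimension-free Lipschitz property of the switching function, which fails for two inputs.
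\end{abstract}

\section{Introduction}

An operator of a large networked system usually faces two shortages.
Actuation is expensive, so the inputs should be off for most of the time.
Information is also expensive, so the connections between the nodes are rarely known.

\emph{Sparse optimal control} addresses the first shortage by penalizing the $L^0$ norm of the input, that is, the time during which it is active~\cite{NQN16}.
The theory now covers feedback control of known stochastic systems~\cite{IIK21} and robust formulations~\cite{GK26}.
\emph{Graphon control}~\cite{GC20} addresses the second shortage by replacing the network with its graph limit.
Ikeda and Nagahara~\cite{IN25} combined the two.
They proved that the $L^1$ relaxation of the limit problem is exact under an approximate controllability assumption.
They also proved that a sparse optimal control of the limit system is asymptotically optimal for graphs that converge to it in the cut norm, and they named disturbances and state feedback as the next questions.
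Actuator placement on graphons was subsequently studied in~\cite{IK26}.

In these studies on graphons, the designer is given the limit.
A graphon can be estimated from a sampled network~\cite{KN25} or from sampled data of agents~\cite{ZTWY23}, but neither may be available when the control has to start.
It is therefore natural to ask whether a large network can be controlled almost optimally with no prior information on its edges, and how much is necessarily lost.

This is a question in adaptive control, but the existing results concern other regimes.
Regret bounds for linear-quadratic control describe long horizons and grow with the state dimension~\cite{SF20}, exponentially so for black-box systems~\cite{CH21}.
The scalable bounds in~\cite{SMNO21} exploit a given coupling graph.
Agnostic control minimizes the worst-case regret on a fixed horizon, but the system in~\cite{CEFR23} is scalar with one unknown parameter.
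In our problem, the horizon is fixed, the inputs are bounded, and the number of unknown parameters is of order $n^2$.
We are not aware of an earlier result showing that the regret vanishes in this setting.

This paper shows that it does vanish, and it determines the rate together with the constant in the exponent.
Consider undirected linear networks with independent node noise and a fixed number $m$ of inputs.
For data bounded by a sufficiently large constant, the minimax regret is
\begin{equation}\label{eq:main}
	\exp\left(-(1+o(1))\sqrt{\kappa\log n\,\log\log n}\right),
\end{equation}
where $\kappa$ is as follows:
\begin{center}
\begin{tabular}{l|cc}
	 & $m=1$ & $m\geq2$\\ \hline
	adjacency matrices with weights in $[0,1]$, divided by $n$ (as in~\cite{IN25}) & $3/2$ & $3/4$\\
	all symmetric matrices of norm at most one & $1$ & $1/2$
\end{tabular}
\end{center}
Thus feedback removes the need for a graphon, for convergence of the graphs, and for controllability.
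The price is a loss that decays faster than every power of $1/\log n$ and more slowly than every power of $1/n$.
The rate is attained by a bang-off-bang law whose numbers of measurements and switches are polylogarithmic in $n$.

The following informal calculation explains~\eqref{eq:main}.
Averaging over the nodes reduces the noise to $n^{-1/2}$.
Hence the $k$th Markov parameter of the network becomes visible at time $t\approx n^{-1/(2k)}$.
Until then, the switching function is uncertain by about $k^{-\kappa k}$, and acting on it costs about $tk^{-\kappa k}$.
Maximizing over $k$ gives~\eqref{eq:main}.
A proof has to identify the network without interrupting the optimal action, and it has to find exactly how model errors propagate to the switching function.
The second point is where one input differs from several.

Several known ideas enter the argument.
Re-planning on doubling intervals is standard in adaptive control~\cite{SF20}.
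Balancing truncation against noise in polynomial extrapolation is the approach of Demanet and Townsend~\cite{DT19}.
Our lower bound uses Le Cam's two-point method~\cite{Tsy09} on a path structure, which is familiar from lower bounds for first-order optimization~\cite{Nes04}.

Section~\ref{sec:math} fixes the notation and collects basic facts.
Section~\ref{sec:upper} formulates the problem, constructs the feedback law, and proves the upper bound.
Section~\ref{sec:lower} proves the matching lower bound.
Section~\ref{sec:example} gives two examples, and Section~\ref{sec:conclusion} contains concluding remarks.

\section{Mathematical preliminaries}\label{sec:math}

We fix $m\in\mathbb{N}$ and $T,\lambda,\sigma,R>0$.
The letters $C$ and $c$ denote positive constants that depend only on these parameters and may change from line to line.
For $u:[0,T]\to\mathbb{R}^m$, let $\|u\|_0$ be the sum of the Lebesgue measures of the sets $\{t:u_j(t)\neq0\}$, and let $\|u\|_1=\sum_j\int_0^T|u_j|dt$.
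The supremum norm on $[0,T]$, taken over all components, is $\|\cdot\|_\infty$, and $\mathcal{U}=\{u:\|u\|_\infty\leq1\}$.
For an entire function $f$, we write $|f|_r=\max_{|z|\leq r}|f(z)|$.

A \emph{model} is a tuple $M=(A,b_1,\dots,b_m,x_0,x_f)$.
Here $A$ is a self-adjoint operator with $\|A\|_{\op}\leq1$ on a finite-dimensional real space with inner product $(\cdot,\cdot)$, and the $m+2$ vectors have norm at most $R$.
Let $\mathcal{M}_1$ be the class of all models, and let $\mathcal{M}_{3/2}$ be the subclass with $\mathrm{tr}\,A^2\leq1$.
The subscripts are the exponents that appear in Lemma~\ref{lem:extrapolation}.
For $\phi\in\{b_1,\dots,b_m,x_0,x_f\}$, put $H_{\phi,j}(t)=(\phi,e^{At}b_j)$.
The numbers $H_{\phi,j}^{(l)}(0)=(\phi,A^lb_j)$ are the \emph{Markov parameters} of order $l$.

For a model $M$, define the input map, the terminal error, the costs, and the \emph{switching function} by
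\begin{align*}
	&Ku=\sum_{j=1}^m\int_0^Te^{A(T-t)}b_ju_j(t)dt,
	&&\xi(u)=e^{AT}x_0+Ku-x_f,\\
	&J_p(u)=\|u\|_p+\lambda\|\xi(u)\|^2\quad(p=0,1),
	&&\theta_j[u](t)=2\lambda\left(\xi(u),e^{A(T-t)}b_j\right).
\end{align*}
We add the superscript $M$ when necessary.
With $G=2\lambda K^*K$, we have $\theta[v]-\theta[u]=G(v-u)$.
For $u,v\in\mathcal{U}$, we have $J_1(u)\leq J_0(u)\leq C$ and
\begin{equation}\label{eq:expand}
	J_1(v)-J_1(u)=\sum_{j=1}^m\int_0^T\left(|v_j|-|u_j|+\theta_j[u](v_j-u_j)\right)dt+\lambda\|K(v-u)\|^2.
\end{equation}
In particular, $|J_1(v)-J_1(u)|\leq C\|v-u\|_1$.
Put
\[
	V_s(u)=\min\{J_1(v):v\in\mathcal{U},\ v=u\mbox{ on }[0,s]\}.
\]
The minimum exists by convexity and weak compactness, and a minimizer is called an \emph{optimal continuation of $u$ from $s$}.
By~\eqref{eq:expand} and convexity, a control $v\in\mathcal{U}$ equal to $u$ on $[0,s]$ is such a minimizer if and only if
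\begin{equation}\label{eq:min}
	v_j(t)\in\argmin_{y\in[-1,1]}\left\{|y|+\theta_j[v](t)y\right\}
\end{equation}
for all $j$ and almost all $t\in[s,T]$ (cf.~\cite[Theorem 1]{IN25}).

The next lemma is a form of Markov's solution of the $L$-moment problem~\cite{KN77}.

\begin{lemma}\label{lem:round}
Let $u\in\mathcal{U}$, $N\in\mathbb{N}$, and let $I\subset[0,T]$ be an interval.
We can replace $u|_I$ by a $\{0,\pm1\}^m$-valued function with at most $2mN$ switches, depending only on $u|_I$ and $N$, so that $J_1$ increases by at most $CT^N/N!$ for every model.
In particular, $\inf_{\mathcal{U}}J_0=\min_{\mathcal{U}}J_1$.
\end{lemma}

\begin{IEEEproof}
Let $f:I\to[0,1]$ be measurable.
Among the functions $h:I\to[0,1]$ with the same moments $\int_It^lh\,dt$ as $f$ for $0\leq l<N$, take one with the largest $N$th moment.
Its moment vector lies on the boundary of the compact convex set of all moment vectors in $\mathbb{R}^{N+1}$.
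Hence $h$ maximizes $\int_IPh\,dt$ for a nonzero polynomial $P$ of degree at most $N$, and so $h={\bf 1}_{\{P>0\}}$ almost everywhere.

Apply this to the positive and negative parts of each $u_j$ and take the difference.
The $L^1$ norm does not increase, and the moments of order less than $N$ are preserved.
By the power series of $e^{A(T-t)}$, the vector $Ku$ changes by at most $CT^N/N!$.
The last statement follows with $I=[0,T]$ and $N\to\infty$.
\end{IEEEproof}

\section{Sparse feedback control for unknown networked systems}\label{sec:upper}

\subsection{Problem formulation}

Equip $\mathbb{R}^n$ with the inner product $(x,y)=\frac1n\sum_ix_iy_i$, which is the $L^2_{[0,1]}$ inner product of the associated step functions.
We consider the system
\begin{equation}\label{eq:system}
	dx(t)=\Big(Ax(t)+\sum_{j=1}^mb_ju_j(t)\Big)dt+\sigma dW(t),\quad x(0)=x_0,
\end{equation}
where $W$ consists of $n$ independent standard Brownian motions.
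The unknown matrix $A$ belongs to one of the classes
\begin{align*}
	&\mathscr{A}_{3/2}^{[n]}=\left\{\tfrac1n[\mathcal{A}_{il}]:\mathcal{A}_{il}=\mathcal{A}_{li}\in[0,1]\right\},\\
	&\mathscr{A}_{1}^{[n]}=\left\{A\in\mathbb{R}^{n\times n}:A=A^\top,\ \|A\|_{\op}\leq1\right\}.
\end{align*}
The first is the class studied in~\cite{IN25}.
The second also contains degree-normalized sparse graphs and signed networks.

\begin{assumption}\label{ass:data}
For a known $a\in\{1,3/2\}$, we have $A\in\mathscr{A}_a^{[n]}$.
The vectors $b_1,\dots,b_m,x_0,x_f\in\mathbb{R}^n$ have norm at most $R$.
\end{assumption}

Under this assumption, the true system is a model in $\mathcal{M}_a$.
Throughout the paper, we put
\[
	\nu=\begin{cases}1,&\mbox{if }m=1,\\ 1/2,&\mbox{if }m\geq2,\end{cases}
	\qquad\kappa=a\nu.
\]

A \emph{policy} $\pi$ gives $u(t)\in[-1,1]^m$ as a progressively measurable function of the path of $x$ and of an independent random seed.
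By Girsanov's theorem, the closed loop has a weak solution, which is unique in law~\cite[Section 5.3]{KS91}.
The cost and the regret of $\pi$ are
\[
	\mathcal{J}(\pi;A)=\E\left[\|u\|_0+\lambda\|x(T)-x_f\|^2\right],\qquad
	\Reg(\pi;A)=\mathcal{J}(\pi;A)-\inf_{\pi'}\mathcal{J}(\pi';A).
\]
The competitor $\pi'$ is thus allowed to know $A$.

\begin{problem}[sparse control of an unknown network]\label{prob:main}
Determine the behavior, as $n\to\infty$, of
\[
	\mathcal{R}_a^{[n]}=\sup_{b_1,\dots,b_m,x_0,x_f}\ \inf_\pi\ \sup_{A\in\mathscr{A}_a^{[n]}}\Reg(\pi;A),
\]
where the vectors have norm at most $R$, and find a policy that attains this rate.
\end{problem}

We write $x=\bar{x}+Z$, where $Z(t)=\sigma\int_0^te^{A(t-s)}dW(s)$ and $\bar{x}$ is the noise-free response to the realized input.
The noise $Z$ is not small in norm, but it is small in each fixed direction.

\begin{lemma}\label{lem:noise}
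Under Assumption~\ref{ass:data}, for every $\phi\in\mathbb{R}^n$ and every policy, we have
\begin{align}
	&\E\sup_{t\leq T}|(\phi,Z(t))|\leq C\|\phi\|n^{-1/2},\label{eq:noise}\\
	&\left|\Reg(\pi;A)-\left(\E J_0(u)-\min J_1\right)\right|\leq Cn^{-1/2}.\label{eq:reduction}
\end{align}
\end{lemma}

\begin{IEEEproof}
Integration by parts gives $Z(t)=\sigma W(t)+\sigma\int_0^tAe^{A(t-s)}W(s)ds$.
Hence
\[
	\sup_{t\leq T}|(\phi,Z(t))|\leq\sigma\sum_{l\geq0}\frac{T^l}{l!}\sup_{t\leq T}|(A^l\phi,W(t))|.
\]
Each $(A^l\phi,W)$ is a scalar Brownian motion with variance parameter at most $\|\phi\|^2/n$, and~\eqref{eq:noise} follows.
Next,
\[
	\sup_{u\in\mathcal{U}}|(\xi(u),Z(T))|\leq|(\xi(0),Z(T))|+\sum_j\int_0^T|(e^{A(T-t)}b_j,Z(T))|dt,
\]
and the right-hand side has expectation at most $Cn^{-1/2}$.
Thus $\mathcal{J}(\pi;A)=\E J_0(u)+\lambda\E\|Z(T)\|^2+O(n^{-1/2})$ uniformly in $\pi$.
The middle term does not depend on $\pi$, so Lemma~\ref{lem:round} gives~\eqref{eq:reduction}.
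\end{IEEEproof}

\subsection{Analysis on switching functions}

The first step is to quantify how much the first $k$ Markov parameters reveal.
Put $r_0=T+8Te^T$.

\begin{lemma}\label{lem:extrapolation}
Suppose that the Markov parameters of order less than $k$ of $M,\hat{M}\in\mathcal{M}_a$ differ by at most $\delta$.
Then, for all $u\in\mathcal{U}$ and all $j$,
\[
	\left|\theta_j^M[u]-\theta_j^{\hat{M}}[u]\right|_{r_0}\leq C\delta+C^k(k!)^{-a}.
\]
\end{lemma}

\begin{IEEEproof}
Since $A$ is self-adjoint,
\[
	\frac{\theta_j[u](z)}{2\lambda}=H_{x_0,j}(2T-z)-H_{x_f,j}(T-z)+\sum_{l=1}^m\int_0^TH_{b_l,j}(2T-s-z)u_l(s)ds.
\]
It therefore suffices to bound $|\Delta|_r$, where $r=r_0+2T$ and $\Delta$ is the difference between corresponding functions $H_{\phi,j}$ of the two models.

List the eigenvalues of both models together as $\mu_1,\mu_2,\dots$ in order of decreasing modulus, adding zeros if there are fewer than $k$.
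Then $\Delta(z)=\sum_lc_le^{\mu_lz}$ with $\sum_l|c_l|\leq2R^2$ and $|\mu_l|\leq\min\{1,(2/l)^{a-1}\}$.
Fix $|z|\leq r$, and let $Q$ be the polynomial of degree less than $k$ that interpolates $\mu\mapsto e^{\mu z}$ at $\mu_1,\dots,\mu_k$, counted with multiplicity.
The divided differences of order $i$ of this function on $[-1,1]$ are bounded by $r^ie^r/i!$.
By Newton's formula, the absolute values of the coefficients of $Q$ sum to at most $e^{3r}$.
Moreover, $e^{\mu_lz}=Q(\mu_l)$ for $l\leq k$, while for $l>k$,
\[
	|e^{\mu_lz}-Q(\mu_l)|\leq\frac{r^ke^r}{k!}\prod_{i=1}^k2|\mu_i|\leq C^k(k!)^{-a}.
\]
Finally, $|\sum_lc_l\mu_l^i|=|\Delta^{(i)}(0)|\leq\delta$ for $i<k$, so that $|\sum_lc_lQ(\mu_l)|\leq e^{3r}\delta$.
\end{IEEEproof}

Lemma~\ref{lem:extrapolation} compares two models under the same control.
We also have to compare them under their respective optimal controls, which may be far apart.
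For one input, the following theorem does this with no loss.
Its constants do not depend on the dimension, the spectral gaps, or the weight $\lambda$.

\begin{theorem}\label{thm:stability}
Let $m=1$, and let $G=2\lambda K^*K$ be the operator of a model.
Let $f$ be an entire function that is real on $\mathbb{R}$, let $w\in L^2_{[0,T]}$, and put $d=Gw+f$.
If $w(t)d(t)\leq0$ almost everywhere, then
\[
	\|d\|_\infty\leq C_0|f|_{r_0},\qquad C_0=\exp(8Te^T).
\]
\end{theorem}

\begin{IEEEproof}
The kernel of $G$ is $g(t)^\top g(s)$, where $g_i(t)=c_ie^{-\mu_it}$ for $1\leq i\leq q$, $c_i>0$, and the numbers $\mu_i\in[-1,1]$ are distinct.

Suppose first that $w=-Dd$ for an integrable function $D\geq0$.
If $D=0$ almost everywhere, then $d=f$.
Otherwise $\Gamma=\int_0^Tgg^\top D\,dt$ is positive definite, and with $\beta=\int_0^TgfD\,dt$ we have $d=f-g^\top(I+\Gamma)^{-1}\beta$.
For $S\subset\{1,\dots,q\}$, put $f_S=f-g_S^\top\Gamma_{SS}^{-1}\beta_S$, with $f_\emptyset=f$.
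The Schur complement formula and the expansion in principal minors give
\begin{align*}
	\det(I+\Gamma)\,d(t)
	=\det\begin{bmatrix}I+\Gamma&\beta\\ g(t)^\top&f(t)\end{bmatrix}
	=\sum_S\det\begin{bmatrix}\Gamma_{SS}&\beta_S\\ g_S(t)^\top&f(t)\end{bmatrix}
	=\sum_S\det(\Gamma_{SS})f_S(t).
\end{align*}
Since $\det(I+\Gamma)=\sum_S\det\Gamma_{SS}$, the function $d$ is a convex combination of the functions $f_S$.
(This is a variant of a classical property of least squares solutions; see~\cite{BT90}.)

Fix $S$ and let $p=|S|$.
By construction, $\int_0^Tf_Sg_iD\,dt=0$ for $i\in S$.
We claim that $f_S$ has at least $p$ distinct zeros in $[0,T]$.
If not, it changes sign at $p'<p$ points.
Some nontrivial combination of $p'+1$ of the functions $g_i$, $i\in S$, vanishes at these points.
Such a combination has at most $p'$ real zeros counted with multiplicity, so it changes sign exactly there.
Its product with $f_S$ then has one strict sign almost everywhere, which contradicts the orthogonality.

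The operator $\mathcal{D}=\prod_{i\in S}(\frac{d}{dt}+\mu_i)$ satisfies $\mathcal{D}f_S=\mathcal{D}f$, and $\|\mathcal{D}f\|_\infty\leq2^p\max_{i\leq p}\|f^{(i)}\|_\infty$.
Put $r=8Te^T$.
Lemma~\ref{lem:rolle} in Appendix~\ref{app:rolle} and Cauchy's estimate yield
\[
	\|f_S\|_\infty\leq\frac{r^p}{p!}\max_{i\leq p}\frac{i!}{r^i}|f|_{r_0}
	\leq\max_{i\leq p}\frac{r^{p-i}}{(p-i)!}|f|_{r_0}\leq e^r|f|_{r_0}.
\]
This proves the theorem when $w=-Dd$.

In the general case, we may assume that $d\not\equiv0$.
Then $d\neq0$ almost everywhere by analyticity.
For $\eta>0$, put $D=|w|/(|d|+\eta)$ and $w_\eta=\eta w/(|d|+\eta)$, so that $w=-Dd+w_\eta$.
The first case, with $f+Gw_\eta$ in place of $f$, gives $\|d\|_\infty\leq C_0|f+Gw_\eta|_{r_0}$.
As $\eta\to0$, we have $\|w_\eta\|_1\to0$ and hence $|Gw_\eta|_{r_0}\to0$.
\end{IEEEproof}

We can now bound the loss caused by trusting a wrong model for a limited time.

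\begin{proposition}\label{prop:stage}
Suppose that two models satisfy $|\theta_j^M[u]-\theta_j^{\hat{M}}[u]|_{r_0}\leq\varepsilon\leq1$ for all $u\in\mathcal{U}$ and all $j$.
Let $0\leq s<s'\leq T$, and let $\hat{u}$ be an optimal continuation from $s$ for $\hat{M}$.
Then
\[
	V_{s'}^M(\hat{u})-V_s^M(\hat{u})\leq C(s'-s)\varepsilon^\nu.
\]
\end{proposition}

\begin{IEEEproof}
Let $v$ and $\hat{v}$ be optimal continuations from $s'$ of one and the same control, for $M$ and $\hat{M}$, respectively.
Put $w=\hat{v}-v$ and $f=\theta^{\hat{M}}[\hat{v}]-\theta^M[\hat{v}]$.
Then
\[
	d:=\theta^{\hat{M}}[\hat{v}]-\theta^M[v]=G^Mw+f.
\]
We have $w=0$ on $[0,s']$, and adding the two minimum conditions~\eqref{eq:min} gives $w_jd_j\leq0$ on $[s',T]$.
If $m=1$, Theorem~\ref{thm:stability} applies.
For any $m$, we have $2\lambda\|K^Mw\|^2\leq-\int_0^Tf^\top w\,dt\leq C\varepsilon$, and so $\|G^Mw\|_\infty\leq C\sqrt{\varepsilon}$.
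In both cases,
\begin{equation}\label{eq:theta_gap}
	\|\theta^{\hat{M}}[\hat{v}]-\theta^M[v]\|_\infty\leq C\varepsilon^\nu.
\end{equation}

Let $u^*$ be an optimal continuation of $\hat{u}$ from $s$ for $M$.
For $\eta\in[0,1]$, put $u_\eta=(1-\eta)u^*+\eta\hat{u}$ and
\[
	\varphi^M(\eta)=V_{s'}^M(u_\eta)-\|u_\eta{\bf 1}_{[0,s']}\|_1.
\]
If $v_\eta$ is an optimal continuation of $u_\eta$ from $s'$ for $M$, then
\[
	0\leq\varphi^M(\eta')-\varphi^M(\eta)-(\eta'-\eta)\int_s^{s'}\theta^M[v_\eta]^\top(\hat{u}-u^*)dt\leq C(\eta'-\eta)^2.
\]
The first inequality follows from~\eqref{eq:expand} and~\eqref{eq:min}.
The second follows from~\eqref{eq:expand} by continuing $u_{\eta'}$ with $v_\eta$ after $s'$.
Hence $\varphi^M$ is differentiable, and its derivative is the integral above.
The same holds for $\hat{M}$.
By~\eqref{eq:theta_gap} and the mean value theorem,
\[
	V_{s'}^M(\hat{u})-V_{s'}^M(u^*)\leq V_{s'}^{\hat{M}}(\hat{u})-V_{s'}^{\hat{M}}(u^*)+C(s'-s)\varepsilon^\nu.
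\]
It remains to note that $V_{s'}^{\hat{M}}(\hat{u})\leq V_{s'}^{\hat{M}}(u^*)$ and $V_{s'}^M(u^*)=V_s^M(\hat{u})$.
\end{IEEEproof}

\subsection{Analysis on the feedback law}

Let $n$ be large, and put $L=\log n$, $N=\lceil L\rceil$, $\tau=e^{-L^{2/3}}$, and
\[
	\ell_i=2^{i+1}\tau,\qquad t_i=3m(2mN+1)\ell_i,\qquad k_i=\left\lfloor\frac{L/2-L^{3/4}}{\log(1/\ell_i)}\right\rfloor.
\]
Let $i_*$ be the largest index with $\ell_{i_*}\leq e^{-L^{1/3}}$.
Then $i_*=O(L^{2/3})$, $t_{i_*+1}\to0$, and
\begin{equation}\label{eq:k_range}
	\tfrac13L^{1/3}\leq k_i\leq\tfrac12L^{2/3}\quad(0\leq i\leq i_*),\qquad k_{i_*}\geq\tfrac13L^{2/3}.
\end{equation}

The policy $\pi^{[n]}$ measures only the outputs $y_\phi(t)=(\phi,x(t))$ for $\phi\in\{b_1,\dots,b_m,x_0,x_f\}$.
It applies $u=0$ before $t_0$.
On the stage $[t_i,t_{i+1})$, $0\leq i\leq i_*$, it proceeds as follows.
\begin{enumerate}
\item[(S1)] \emph{Plan.}
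Take an optimal continuation from $t_i$ of the input applied so far, for the model $\hat{M}_{i-1}$ of the previous stage.
For $i=0$, take the zero control.
Round the plan on the current stage by Lemma~\ref{lem:round}.
\item[(S2)] \emph{Probe.}
The rounded plan has at most $2mN$ switches, so it is constant on some interval of length $3m\ell_i$.
Split this interval into $m$ equal pieces with midpoints $s_1,\dots,s_m$.
On $[s_j-\tau,s_j)$, add to $u_j$ a number $\zeta_j\in\{\pm1\}$ that keeps it in $\{0,\pm1\}$.
Apply the resulting input.
\item[(S3)] \emph{Estimate.}
For each $\phi$ and $j$, let $P_-$ and $P_+$ be the polynomials of degree less than $2k_i$ that interpolate $y_\phi$ at $2k_i$ equally spaced points, endpoints included, of $[s_j-\frac32\ell_i,s_j-\frac12\ell_i]$ and $[s_j,s_j+\ell_i]$, respectively.
For $l<k_i$, estimate $(\phi,A^lb_j)$ by $(P_+-P_-)^{(l)}(s_j)/(\zeta_j\tau)$.
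\item[(S4)] \emph{Fit.}
Choose $\hat{M}_i\in\mathcal{M}_a$ of dimension $mk_i+2$ that minimizes the largest deviation of its Markov parameters from these estimates.
\end{enumerate}
On the last interval $[t_{i_*+1},T]$, the policy applies the rounded plan of (S1) for $\hat{M}_{i_*}$, without probing.
All minimizers are taken over compact sets, and we fix measurable selections of them.

The point of (S2) is that the plan is altered only for time $\tau$, while the response is observed for the longer time $\ell_i$.
The polynomial $P_-$ predicts what would have been observed without the pulse.

\begin{lemma}\label{lem:estimate}
Under Assumption~\ref{ass:data} and for large $n$, the following holds with probability at least $1-C\tau$.
For every $i\leq i_*$, the Markov parameters of order less than $k_i$ of $\hat{M}_i$ and of the true system differ by at most $C\tau$.
\end{lemma}

\begin{IEEEproof}
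By~\eqref{eq:noise} and Markov's inequality, with probability at least $1-C\tau$ we have $\sup_t|(\phi,Z(t))|\leq\eta:=n^{-1/2}/\tau$ for all $m+2$ vectors $\phi$.
We argue pathwise on this event, and we drop the indices $i$, $j$, and $\phi$.

On the piece with midpoint $s$, let $y_-$ be the noise-free output that would result if the pulse in this piece were omitted.
Put
\[
	y_+(t)=y_-(t)+\zeta\int_0^\tau H(t-s+r)dr.
\]
The measurements differ by at most $\eta$ from $y_-$ on the left window and from $y_+$ on the right window.
The input that defines $y_-$ is constant on the piece, and $\|A\|_{\op}\leq1$.
Hence the derivatives of all orders of $y_\pm$ are bounded there by one constant $C$.

The Taylor polynomial of $y_\pm$ at $s$ of degree $2k-1$ thus matches the corresponding measurements within $\eta+C(2\ell)^{2k}$.
In the variable $(t-s)/\ell$, the nodes lie in $[-2,2]$ and are at least $1/(2k)$ apart.
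The coefficients of the Lagrange basis polynomials are therefore bounded by $(6k)^{2k}$.
For $l<k$, the definition of $k$ and~\eqref{eq:k_range} give
\[
	|P_\pm^{(l)}(s)-y_\pm^{(l)}(s)|\leq k^{Ck}\left(\eta\ell^{-k}+\ell^k\right)
	\leq\exp\left(-L^{3/4}+CL^{2/3}\log L\right)\leq\tau^2.
\]
Moreover,
\[
	\frac{(y_+-y_-)^{(l)}(s)}{\zeta\tau}=\frac1\tau\int_0^\tau H^{(l)}(r)dr=H^{(l)}(0)+O(\tau).
\]
Hence the estimates in (S3) have error at most $C\tau$.

Now compress $A$ orthogonally to the span of $x_0$, $x_f$, and $A^lb_j$ for $l<k$ and $j\leq m$.
This Krylov projection preserves the Markov parameters of order less than $k$, and it increases neither $\|A\|_{\op}$ nor $\mathrm{tr}\,A^2$.
After padding with zeros, it is a candidate in (S4).
The minimum in (S4) is thus at most $C\tau$, and the triangle inequality finishes the proof.
\end{IEEEproof}

These estimates combine to give the upper bound in~\eqref{eq:main}.

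\begin{theorem}\label{thm:upper}
Fix $m\in\mathbb{N}$, $T,\lambda,\sigma,R>0$, and $a\in\{1,3/2\}$.
Uniformly over all systems satisfying Assumption~\ref{ass:data},
\[
	\Reg(\pi^{[n]};A)\leq\exp\left(-(1+o(1))\sqrt{\kappa\log n\,\log\log n}\right).
\]
The input takes values in $\{0,\pm1\}^m$ and has $O((\log n)^{5/3})$ switches.
The policy uses $O((\log n)^{4/3})$ scalar measurements, all taken in an initial interval of length $o(1)$, and models of dimension $O((\log n)^{2/3})$.
\end{theorem}

\begin{IEEEproof}
The counts follow from the construction and~\eqref{eq:k_range}.
Let $u$ be the realized input, and let $V$ refer to the true system.
Since $u$ is $\{0,\pm1\}^m$-valued,
\[
	J_0(u)-\min J_1=V_T(u)-V_0(u).
\]
We split this difference at the times $t_1,\dots,t_{i_*+1}$.
The Lipschitz continuity of $J_1$ gives $V_{t_1}(u)-V_0(u)\leq Ct_1\leq CL\tau$.

On the event of Lemma~\ref{lem:estimate}, Lemma~\ref{lem:extrapolation} shows that Proposition~\ref{prop:stage} applies to $\hat{M}_i$ with
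\[
	\varepsilon_i=C\tau+C^{k_i}(k_i!)^{-a}\leq1.
\]
In each stage, rounding increases $V$ by at most $CT^N/N!\leq C/n$, and probing increases it by at most $C\tau$.
Therefore
\begin{align*}
	&V_{t_{i+1}}(u)-V_{t_i}(u)\leq CL\ell_{i-1}\varepsilon_{i-1}^\nu+C\tau\quad(1\leq i\leq i_*),\\
	&V_T(u)-V_{t_{i_*+1}}(u)\leq C\varepsilon_{i_*}^\nu+C\tau\leq C\sqrt{\tau},
\end{align*}
where the last inequality uses $k_{i_*}\geq L^{2/3}/3$.
The complementary event contributes at most $C\tau$ to the expectation.
By~\eqref{eq:reduction},
\begin{equation}\label{eq:sum}
	\Reg(\pi^{[n]};A)\leq CL^2\left(\sqrt{\tau}+\max_{i\leq i_*}\ell_iC^{k_i}(k_i!)^{-\kappa}\right).
\end{equation}

For $k=k_i$, we have $\log(1/\ell_i)\geq(L/2-L^{3/4})/(k+1)$.
Hence, uniformly in $i$,
\[
	\ell_iC^k(k!)^{-\kappa}\leq\exp\left(-(1-o(1))\left[\frac{L}{2k}+\kappa k\log k\right]\right).
\]
If $k\leq\sqrt{L}/\log L$, the bracket is at least $\frac12\sqrt{L}\log L$.
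Otherwise, it is at least $\sqrt{2\kappa L\log k}\geq(1-o(1))\sqrt{\kappa L\log L}$.
The term $\sqrt{\tau}$ and the factor $CL^2$ in~\eqref{eq:sum} do not affect this exponent.
\end{IEEEproof}

\section{Performance limit for all feedback controls}\label{sec:lower}

In this section we construct two networks that cannot be told apart until a short initial interval has passed, although they call for different actions within it.
We first treat one deterministic system with two targets, and we then hide the choice of the target in the network.

\subsection{One system with two targets}

Let $k$ be a large even integer, and put
\[
	\rho=\begin{cases}1/4,&\mbox{if }a=1,\\ 1/(32\sqrt{k\log k}),&\mbox{if }a=3/2,\end{cases}
	\qquad\alpha_i=\frac{\rho^i}{i!}.
\]
Then $\alpha_k=k^{-(a+o(1))k}$ and $\alpha_{k/2}=k^{-(a/2+o(1))k}$.
Let $\mathcal{H}$ have the orthonormal basis
\[
	\chi,\ \omega,\ \psi_0,\dots,\psi_k,\ \psi_0',\dots,\psi_k'.
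\]
Define $A\chi=\chi/2$ and $A\omega=0$.
On each of the two chains $(\psi_i)$ and $(\psi_i')$, let $A$ be $\rho$ times the adjacency operator of the path.

The function $H(s)=(\psi_k,e^{As}\psi_0)$ has nonnegative Taylor coefficients, and its first nonzero term is $\alpha_ks^k$.
Its $i$th coefficient is at most $2^i\alpha_i$.
Hence the function $f(t)=-2\lambda H(T-t)$ satisfies
\begin{equation}\label{eq:f}
	C^{-k}\alpha_k\leq|f(0)|\leq|f|_{r_0}\leq C^k\alpha_k.
\end{equation}

\begin{proposition}\label{prop:targets}
There is $R_0=R_0(T,\lambda)$ with the following property.
For every large even $k$, there exist $b_1,\dots,b_m,x_f^+,x_f^-\in\mathcal{H}$ of norm at most $R_0/2$ and a number $\gamma=k^{-(\kappa+o(1))k}$ such that:
\begin{enumerate}
\item We have $x_f^+=x_f^-+\psi_k$, and every $b_j$ is orthogonal to $\psi_1,\dots,\psi_k$.
\item Let $J_1^\pm$ be the costs for $x_0=0$ and the targets $x_f^\pm$.
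Put $t_*=4e^{T/2}\gamma$ and $p(u)=\int_0^{t_*}|u_m|dt$.
For all $u\in\mathcal{U}$,
\begin{equation}\label{eq:conflict}
	J_1^-(u)-\min J_1^-\geq\gamma p(u),\qquad J_1^+(u)-\min J_1^+\geq c\gamma^2-\gamma p(u).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
We construct controls $u^\pm$ with $u_m^\pm=0$ that satisfy~\eqref{eq:min} on $[0,T]$ for all $j<m$, for the respective targets.
Their switching functions $\theta^\pm$ will satisfy
\begin{equation}\label{eq:last}
	\theta_m^-(t)=-(1-\gamma)e^{-t/2},\qquad\theta_m^+=\theta_m^--h,\qquad h(0)=2\gamma,\qquad\|h\|_\infty+\|h'\|_\infty=o(1).
\end{equation}
In both cases below, $c_0=(1-\gamma)e^{-T/2}/(2\lambda)$ and $x_f^+=x_f^-+\psi_k$.

Suppose that $m=1$.
Take $b_1=\chi+\psi_0$, $u^\pm=0$, $\gamma=-f(0)/2$, and $x_f^-=c_0\chi$.
Then~\eqref{eq:last} holds with $h=-f$, and~\eqref{eq:f} gives the size of $\gamma$.

Suppose that $m\geq2$.
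Take $b_1=\omega+\psi_0+\psi_0'$, and let $b_j=0$ and $u_j^\pm=0$ for $1<j<m$.
Let $K_1$ be the input map of $b_1$ alone, and put $G_1=2\lambda K_1^*K_1$.
Define
\[
	\delta=C_0|f|_{r_0},\qquad w=-(\delta I+G_1)^{-1}f,
\]
so that
\begin{equation}\label{eq:ridge}
	G_1w+f=-\delta w.
\end{equation}
Theorem~\ref{thm:stability} applies to the single input $b_1$ and gives $\|w\|_\infty\leq1$.
Let $z$ be the component of $K_1w$ in the span of the chain $(\psi_i')$, and put $\gamma=\lambda\|z\|$.
By Lemma~\ref{lem:z} in Appendix~\ref{app:z}, we have $\gamma=k^{-(a/2+o(1))k}$.
Now set
\[
	u_1^+={\bf 1}_{\{w>0\}},\qquad u_1^-=u_1^+-w,\qquad
	x_f^-=K_1u_1^-+c_0\chi+\frac{\omega}{2\lambda},\qquad b_m=\chi-\frac{e^{-AT}z}{\|z\|}.
\]
Both $u_1^\pm$ take values in $[0,1]$.
The terminal errors are
\[
	\xi^-=-c_0\chi-\frac{\omega}{2\lambda},\qquad\xi^+=\xi^-+K_1w-\psi_k.
\]
Hence $\theta_1^-\equiv-1$ and $\theta_1^+=-1+G_1w+f=-1-\delta w$.
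Since $\delta<1$ for large $k$, both $u_1^\pm$ satisfy~\eqref{eq:min}.
Finally, \eqref{eq:last} holds with $h(t)=2\lambda(z,e^{-At}z)/\|z\|$.

In both cases, the norms of the vectors are bounded in terms of $T$ and $\lambda$.
It remains to derive~\eqref{eq:conflict}.
By~\eqref{eq:expand},
\begin{equation}\label{eq:support}
	J_1^\pm(u)\geq J_1^\pm(u^\pm)+\int_0^T(1-|\theta_m^\pm|)|u_m|dt.
\end{equation}
Since $1-|\theta_m^-|\geq\gamma$, the first inequality in~\eqref{eq:conflict} follows.

For large $k$, the function $\theta_m^+$ is negative, equals $-1-\gamma$ at $t=0$, and has derivative in $[e^{-T/2}/4,1]$.
Thus $1-|\theta_m^+|$ is at least $-\gamma$ everywhere and is nonnegative after $t_*$.
By~\eqref{eq:support}, $J_1^+(u)\geq J_1^+(u^+)-\gamma p(u)$.
On the other hand, modify $u^+$ by setting $u_m=1$ on $[0,s]$.
By~\eqref{eq:expand}, the new cost is at most $J_1^+(u^+)-\gamma s+Cs^2$.
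The choice $s=\gamma/(2C)$ gives $\min J_1^+\leq J_1^+(u^+)-c\gamma^2$, and the second inequality follows.
\end{IEEEproof}

\begin{rmk}
For $m\geq2$, the construction turns a perturbation $f$ of size about $\alpha_k$ into a change of about $\sqrt{\alpha_k}$ in $\theta_m$.
Hence the analogue of Theorem~\ref{thm:stability} for two inputs fails with every H\"older exponent above $1/2$.
The first input is nearly indifferent between two plans, and the second input has to act before the tie can be broken.
\end{rmk}

\subsection{Analysis}

The following theorem completes the solution of Problem~\ref{prob:main}.

\begin{theorem}\label{thm:main}
Fix $m\in\mathbb{N}$, $T,\lambda,\sigma>0$, $a\in\{1,3/2\}$, and $R\geq R_0(T,\lambda)$.
Then
\[
	\lim_{n\to\infty}\frac{-\log\mathcal{R}_a^{[n]}}{\sqrt{\log n\,\log\log n}}=\sqrt{\kappa},\qquad
	\kappa=\begin{cases}a,&\mbox{if }m=1,\\ a/2,&\mbox{if }m\geq2.\end{cases}
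\]
The lower bound on the regret holds even if $A$ is known to be one of two suitably chosen matrices.
For $a=3/2$, both can be taken to come from simple unweighted graphs.
\end{theorem}

\begin{IEEEproof}
In view of Theorem~\ref{thm:upper}, only the lower bound on the regret is needed.
Fix $\epsilon>0$, and let $k$ be an even integer with $k\sim(1+\epsilon)\sqrt{L/(\kappa\log L)}$.
The quantities in Proposition~\ref{prop:targets} then satisfy
\begin{equation}\label{eq:choice}
	\gamma^2=\exp\left(-(1+\epsilon+o(1))\sqrt{\kappa L\log L}\right),\qquad t_*^{2k}=n^{-(1+\epsilon)^2+o(1)}.
\end{equation}

\emph{Step 1: two networks with common data.}
Represent $\chi$ by the all-ones vector ${\bf 1}\in\mathbb{R}^n$.
Choose $2k+4$ further orthonormal vectors, orthogonal to ${\bf 1}$, to represent $\omega$, $\psi_0,\dots,\psi_{k-1}$, $\psi_0',\dots,\psi_k'$, and two copies $\psi_k^+$ and $\psi_k^-$ of $\psi_k$.
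This defines isometries $\iota_\pm:\mathcal{H}\to\mathbb{R}^n$ that differ only in $\iota_\pm\psi_k=\psi_k^\pm$.
Put $A_\pm=\iota_\pm A\iota_\pm^*$.
For both networks, use the initial state $0$, the input vectors $\tilde{b}_j=\iota_+b_j=\iota_-b_j$, and the target
\[
	\tilde{x}_f=\iota_+x_f^++(x_f^-,\psi_k)\psi_k^-=\iota_-x_f^-+(x_f^+,\psi_k)\psi_k^+.
\]
These vectors have norm at most $R_0$.
Since $\psi_k^\mp$ is orthogonal to the range of $\iota_\pm$, the cost $J_1$ of the network $A_\pm$ equals $J_1^\pm$ up to an additive constant.
Furthermore, $(A_+-A_-)A_+^l\tilde{b}_j=0$ for $l\leq k-2$, because $l$ steps along the chain do not reach $\psi_{k-1}$.
Thus
\begin{equation}\label{eq:hidden}
	\|(A_+-A_-)e^{A_+s}\tilde{b}_j\|\leq Cs^{k-1},\qquad0\leq s\leq1.
\end{equation}

\emph{Step 2: realization by graphs.}
For $a=1$, we have $A_\pm\in\mathscr{A}_1^{[n]}$, and we put $\tilde{A}_\pm=A_\pm$.

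For $a=3/2$, we choose the vectors in Step 1 as follows.
Take a Sylvester--Hadamard matrix of order $Q\in[2k+5,4k+10]$ and $2k+4$ of its nonconstant columns.
Repeat each row $\lfloor n/Q\rfloor$ times, pad with zeros, and normalize.
The resulting vectors are orthonormal, are orthogonal to ${\bf 1}$, and have entries bounded by $\sqrt2$.
Multiply them by independent uniform random signs.
We have
\[
	n(A_\pm)_{il}=\frac12+\rho\sum_{\{\phi,\phi'\}}(\phi_i\phi_l'+\phi_i'\phi_l),
\]
where the sum runs over the $2k$ pairs of consecutive vectors in the two chains.
The products of signs along the edges of a path are independent, and each summand is bounded by $4$.
By Hoeffding's inequality, the sum exceeds $16\sqrt{k\log k}$ in modulus with probability at most $2k^{-4}$.
Only $O(k^2)$ distinct sums occur.
Hence, for some choice of signs, all entries of both matrices $nA_\pm$ lie in $[0,1]$.

Now sample simple graphs with these edge probabilities.
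A symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered, and bounded by one has norm $O(\sqrt{n})$ with probability tending to one~\cite[Section 4.4]{Ver18}.
Deleting the diagonal changes $A_\pm$ by at most $1/n$ in norm.
Hence there are simple graphs whose normalized adjacency matrices satisfy $\|\tilde{A}_\pm-A_\pm\|_{\op}\leq Cn^{-1/2}$.
We fix such a pair.

In both cases, passing from $A_\pm$ to $\tilde{A}_\pm$ changes $J_1$ and the left-hand side of~\eqref{eq:hidden} by $O(n^{-1/2})$, uniformly.
The matrix $\Delta=\tilde{A}_+-\tilde{A}_-$ also satisfies $\mathrm{tr}\,\Delta^2\leq C$.
Indeed, it has bounded rank and norm if $a=1$, and its entries are bounded by $1/n$ if $a=3/2$.

\emph{Step 3: indistinguishability.}
Fix any policy.
Let $\mathbb{P}_\pm$ be the joint law of the seed and of $x|_{[0,t_*]}$ under $\tilde{A}_\pm$.
The policy is the same functional of the path under both laws, so the drifts differ by $\Delta x$.
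By Girsanov's theorem, the relative entropy is
\[
	\mathrm{KL}(\mathbb{P}_+\|\mathbb{P}_-)=\frac{n}{2\sigma^2}\E_+\int_0^{t_*}\|\Delta x(s)\|^2ds.
\]
By~\eqref{eq:hidden}, we have $\|\Delta\bar{x}(s)\|\leq C(s^k+n^{-1/2})$ for every input in $\mathcal{U}$.
The covariance matrix of $Z(s)$ is at most $CI$, so $n\E_+\|\Delta Z(s)\|^2\leq C\,\mathrm{tr}\,\Delta^2\leq C$.
The relative entropy is therefore at most $Ct_*(nt_*^{2k}+1)$, which tends to zero by~\eqref{eq:choice}.
By Pinsker's inequality, the total variation distance between $\mathbb{P}_+$ and $\mathbb{P}_-$ tends to zero, uniformly in the policy.

The variable $p(u)\in[0,t_*]$ is determined by the seed and $x|_{[0,t_*]}$.
Hence $\E_+p(u)-\E_-p(u)=o(\gamma)$.
Using~\eqref{eq:reduction}, $J_0\geq J_1$, and~\eqref{eq:conflict}, we obtain
\[
	\Reg(\pi;\tilde{A}_+)+\Reg(\pi;\tilde{A}_-)\geq c\gamma^2-\gamma\left(\E_+p(u)-\E_-p(u)\right)-Cn^{-1/2}\geq\frac{c}{2}\gamma^2
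\]
for large $n$.
The theorem follows from~\eqref{eq:choice} by letting $\epsilon\to0$.
\end{IEEEproof}

\begin{rmk}
Some lower bound on $R$ is necessary in Theorem~\ref{thm:main}.
For small $R$, we have $\|\theta[0]\|_\infty\leq1$ for every network.
The zero control then has regret $O(n^{-1/2})$ by~\eqref{eq:min} and~\eqref{eq:reduction}.
\end{rmk}

\begin{rmk}
Suppose that a symmetric matrix $\hat{A}$ with $\|A-\hat{A}\|_{\op}\leq n^{-\beta}$ is known in advance, where $0<\beta\leq1/2$.
The two costs $J_1$ differ by $O(n^{-\beta})$ uniformly, so a rounded feedforward control for $\hat{A}$ has regret $O(n^{-\beta})$.
Theorem~\ref{thm:main} shows that no polynomial rate can be guaranteed without prior information.
\end{rmk}

\section{Example}\label{sec:example}

Two analytical examples indicate the scope of the results.

\subsection{Example 1}

This example shows that feedback is indispensable.
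Let $m=1$, $b_1={\bf 1}$, $x_0=0$, and $x_f=e^{-T/2}{\bf 1}/(2\lambda)$.
Suppose that the network is either empty, $A=0$, or complete, $A=\frac1n{\bf 1}{\bf 1}^\top$.
In both cases $J_1$ does not depend on $n$.

For the empty network, $\theta[0]\equiv-e^{-T/2}$, and~\eqref{eq:expand} gives $J_1(u)-\min J_1\geq(1-e^{-T/2})\|u\|_1$.
For the complete network, $\theta[0](t)=-e^{T/2-t}<-1$ on $[0,T/2)$.
The zero control is then not optimal, and $J_1(u)-\min J_1\geq c-C\|u\|_1$.
By~\eqref{eq:reduction}, every feedforward control has regret bounded away from zero on one of the two networks for large $n$.
In contrast, the regret of $\pi^{[n]}$ tends to zero along any sequence of these networks, including the alternating sequence, which has no limit graphon.

\subsection{Example 2}

Consider consensus dynamics $A=-\mathcal{L}/(2d_{\max})$, where $\mathcal{L}$ is the Laplacian of an unknown undirected graph with maximum degree $d_{\max}\geq1$.
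If the degrees are bounded, the step graphons converge to zero, and the limit carries no information about these dynamics.
Nevertheless, $A\in\mathscr{A}_1^{[n]}$.
For bounded data, Theorem~\ref{thm:upper} applies with $\kappa=1$ for one input and $\kappa=1/2$ for several inputs.
The same policy serves all such graphs.

\section{Conclusion}\label{sec:conclusion}

We have studied sparse optimal control of a large undirected linear network whose edges are unknown, under independent node noise and with a fixed number of bounded inputs.
We found that
(i) a few weighted averages of one trajectory suffice for asymptotic optimality, uniformly over the networks with bounded data, and
(ii) when the bound on the data is not too small, the minimax regret is~\eqref{eq:main}, where $\kappa$ is halved as soon as there is a second input.

The results are asymptotic, and the tuning of the policy was chosen for the proof and not for networks of moderate size.
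The fitting step (S4) has small dimension but is non-convex, and we make no claim about its running time.
Directed networks remain open, since their cost is no longer determined by the $m+2$ outputs used here.
The case in which the number of inputs grows with $n$ is also open.

\appendices

\section{Proof of Theorem~\ref{thm:stability}: functions with many zeros}\label{app:rolle}

\begin{lemma}\label{lem:rolle}
Let $h_0$ be a smooth real function with at least $p$ distinct zeros in $[0,T]$.
For $\mu_1,\dots,\mu_p\in[-1,1]$, define $h_i=h_{i-1}'+\mu_ih_{i-1}$.
Then
\[
	\|h_0\|_\infty\leq\frac{(4Te^T)^p}{p!}\|h_p\|_\infty.
\]
\end{lemma}

\begin{IEEEproof}
We use induction on $p$, the case $p=0$ being trivial.
By Rolle's theorem for $e^{\mu_it}h_{i-1}$, the function $h_i$ has a zero between any two zeros of $h_{i-1}$.

Let $q=\lceil p/2\rceil$ and fix $t\in[0,T]$.
One of the intervals $[0,t]$ and $[t,T]$ contains $q$ zeros of $h_0$.
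We treat the first case, the second being symmetric.
There are points $t\geq z_0\geq z_1\geq\dots\geq z_{q-1}\geq0$ with $h_i(z_i)=0$.
For $s\geq z_{i-1}$, we have
\[
	h_{i-1}(s)=\int_{z_{i-1}}^se^{-\mu_i(s-s')}h_i(s')ds'.
\]
Iterating this formula expresses $h_0(t)$ as an integral of $h_q$ over a subset of the simplex $\{t\geq s_1\geq\dots\geq s_q\geq0\}$, with a weight of at most $e^T$.
Thus $\|h_0\|_\infty\leq(Te^T)^q\|h_q\|_\infty/q!$.

The function $h_q$ has at least $p-q$ distinct zeros, so the induction hypothesis gives
\[
	\|h_0\|_\infty\leq4^{-q}\binom{p}{q}\frac{(4Te^T)^p}{p!}\|h_p\|_\infty.
\]
Since $\binom{p}{q}\leq2^p\leq4^q$, the lemma follows.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:targets}: the size of $z$}\label{app:z}

\begin{lemma}\label{lem:z}
For large even $k$, the vector $z$ in the proof of Proposition~\ref{prop:targets} satisfies
\[
	C^{-k}\alpha_{k/2}\leq\|z\|\leq C^k\alpha_{k/2}.
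\]
\end{lemma}

\begin{IEEEproof}
Put $q=k/2$.
Since $\alpha_q^2=\binom{k}{q}\alpha_k$, we have $\alpha_k\leq\alpha_q^2\leq2^k\alpha_k$.
By~\eqref{eq:ridge}, \eqref{eq:f}, and $\|w\|_\infty\leq1$,
\[
	2\lambda\|z\|^2\leq\int_0^TwG_1w\,dt\leq-\int_0^Tfw\,dt\leq C^k\alpha_k.
\]
This is the upper bound.

For the lower bound, we test~\eqref{eq:ridge} against $v(t)=P(T-t)$, where
\[
	P(s)=\frac{1}{q!}\frac{d^q}{ds^q}\left[s^q(s-T)^q\right].
\]
This Legendre polynomial has degree $q$, has coefficients bounded by $C^k$, and is orthogonal on $[0,T]$ to all polynomials of lower degree.
We estimate the three resulting terms.

First, $H$ has nonnegative coefficients and contains the term $\alpha_ks^k$.
Integration by parts gives
\begin{equation}\label{eq:test1}
	\left|\int_0^Tfv\,dt\right|=\frac{2\lambda}{q!}\int_0^TH^{(q)}(s)s^q(T-s)^qds
	\geq2\lambda\alpha_k\int_0^Ts^k(T-s)^qds\geq C^{-k}\alpha_k.
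\end{equation}

Second, the terms of degree less than $q$ in the series of $e^{As}$ do not contribute to $K_1v$.
Hence $K_1v$ is orthogonal to $\omega$, and $\|K_1v\|\leq C^k\alpha_q$.
The components of $K_1w$ in the two chains both have norm $\|z\|$, so
\begin{equation}\label{eq:test2}
	\left|\int_0^TvG_1w\,dt\right|=2\lambda|(K_1w,K_1v)|\leq C^k\alpha_q\|z\|.
\end{equation}

Third, let $X=A/\rho$ be the adjacency operator on the chain $(\psi_i')$, and put $w_i=\int_0^Ts^iw(T-s)ds$.
Then $z=\sum_{i\geq0}\alpha_iw_iX^i\psi_0'$.
The partial sum $\tilde{z}$ over $i<k$ satisfies $\|\tilde{z}\|\leq\|z\|+C^k\alpha_k$.
For $l<k$, we have $\psi_l'=U_l(X)\psi_0'$, where
\[
	U_0=1,\qquad U_1(y)=y,\qquad U_{l+1}(y)=yU_l(y)-U_{l-1}(y).
\]
The coefficients of $U_l$ are bounded by $2^l$.
The vectors $X^i\psi_0'$ with $i<k$ are linearly independent.
Comparing coefficients in $\tilde{z}=\sum_{l<k}(\tilde{z},\psi_l')U_l(X)\psi_0'$ therefore gives $\alpha_i|w_i|\leq2^k\|\tilde{z}\|$ for $i<k$.
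Since $\alpha_i\geq\alpha_q$ for $i\leq q$ and $\delta\leq C^k\alpha_k$, we obtain
\begin{equation}\label{eq:test3}
	\delta\left|\int_0^Twv\,dt\right|\leq C^k\frac{\alpha_k}{\alpha_q}(\|z\|+\alpha_k)\leq C^k\alpha_q(\|z\|+\alpha_k).
\end{equation}

Combining~\eqref{eq:ridge} with~\eqref{eq:test1}--\eqref{eq:test3} yields $\|z\|+\alpha_k\geq C^{-k}\alpha_k/\alpha_q\geq(2C)^{-k}\alpha_q$.
Since $\alpha_k\leq\alpha_q^2$ and $\alpha_q$ decays faster than any exponential in $k$, the term $\alpha_k$ is negligible.
This gives the lower bound.
\end{IEEEproof}

\end{document}
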